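# On accuracy of path-space estimation in Schrödinger bridge models: exact minimax exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puchkin, Suchkov, Naumov, and Belomestny showed that maximum likelihood over a class of Schrödinger potentials recovers the terminal marginal of an Ornstein–Uhlenbeck Schrödinger bridge with Kullback–Leibler (KL) error of order nearly $1/n$. We determine how far this guarantee extends to the bridge itself. For a bounded source and a sub-Gaussian target, the answer is governed by one interaction parameter $\lambda$. The best constant that converts terminal error into path-space error is $e^{\lambda^2}$, up to polynomial factors. If $\lambda^2/\log n\to\gamma$, the minimax path-space KL risk is $n^{-\kappa(\gamma)+o(1)}$, with an explicit exponent that decreases from $1$ to $1/2$, while the terminal error stays below $n^{-1+o(1)}$. The exponent has two phases in dimension $d\ll\log n$ and four phases when $d\gg\log n$. The lower bounds hold for all estimators, even if the target is one of two known Gaussian mixtures. Maximum likelihood attains them in every phase.

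## 1 Introduction

A generative model based on the Schrödinger bridge problem learns two objects: a distribution of samples, and a rule that assigns outputs to inputs. The first is enough for unconditional generation. Data translation and trajectory inference need the second. We ask how much harder the second object is to estimate.

We use the model of Puchkin et al. (2025). The reference process is
$$dX_t^0=-b(X_t^0-m)\,dt+\Sigma^{1/2}dW_t,\qquad 0\le t\le T. \tag{1}$$
Its transition density $\mathsf q_T(\cdot\,|\,x)$ is that of $\mathcal N(m_T(x),\sigma_T^2\Sigma)$, where $m_T(x)=m+e^{-bT}(x-m)$ and $\sigma_T^2=(1-e^{-2bT})/(2b)$. Write $\mathcal T_T[f](x)=\int f(y)\,\mathsf q_T(y\,|\,x)\,dy$. A known source density $\rho_0$ and a log-potential $\varphi$ define a controlled diffusion, whose endpoint coupling and terminal density are
$$\pi^\varphi(x,y)=\frac{\rho_0(x)\,\mathsf q_T(y\,|\,x)\,e^{\varphi(y)}}{\mathcal T_T[e^\varphi](x)},\qquad \rho_T^\varphi(y)=\int\pi^\varphi(x,y)\,dx. \tag{2}$$
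The Schrödinger coupling $\pi^*$ of $\rho_0$ and a target $\rho_T^*$ is their unique coupling of the form $\nu_0(x)\mathsf q_T(y\,|\,x)\nu_T(y)$. All these processes have the same conditional law given their endpoints. Hence $\mathsf{KL}(\pi^*,\pi^\varphi)$ equals the KL divergence between the path measures.

Given i.i.d. samples $Y_1,\dots,Y_n\sim\rho_T^*$ and a class $\Phi$, Puchkin et al. (2025) choose $\widehat\varphi\in\Phi$ with
$$\widehat{\mathsf{KL}}(\widehat\varphi)\le\inf_{\varphi\in\Phi}\widehat{\mathsf{KL}}(\varphi)+\Delta_{\rm opt},\qquad \widehat{\mathsf{KL}}(\varphi)=\frac1n\sum_{i=1}^n\log\frac{\rho_T^*(Y_i)}{\rho_T^\varphi(Y_i)}. \tag{3}$$
Denote the resulting density and coupling by $\widehat\rho_T$ and $\widehat\pi$. In the realizable case, their Theorem 1 gives $\mathsf{KL}(\rho_T^*,\widehat\rho_T)=O(\log^2(n)/n+\Delta_{\rm opt})$. They point out that this cannot be compared directly with the rate $n^{-1/2}$ of Korotin et al. (2024), which concerns couplings. We show that these two rates are the ends of a continuum of minimax rates.

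**Contribution.** Let $R$ be the radius of the source and $\mathtt v^2$ the variance proxy of the target, as in Section 4.1. Put
$$\lambda=\frac{bR\,\mathtt v\,\|\Sigma^{-1/2}\|}{\sinh(bT)}$$
and
$$\omega_{\rm lo}(\lambda,\varepsilon)=\min_{t\in[0,1]}e^{t^2\lambda^2}\varepsilon^{(1+t)/2},\qquad \omega_{\rm hi}(\lambda,\varepsilon)=\min_{t\in\{0\}\cup[1/2,1]}e^{t^2\lambda^2}\varepsilon^{(1+t)/2}. \tag{4}$$

- We find the largest path-space error compatible with terminal error $\varepsilon$. Up to polynomial factors and factors $e^{o(\lambda^2)}$, it equals $\omega_{\rm lo}$ when $d\ll\lambda^2$ and $\omega_{\rm hi}$ when $d\gg\lambda^2$ (Theorems 1 and 2).
- If $\lambda^2/\log n\to\gamma$, the minimax path-space risk is $n^{-\kappa+o(1)}$, and the estimate (3) attains it (Corollary 1). The exponent $\kappa$ is as follows.

| $\gamma$ | $[0,\frac14]$ | $[\frac14,\frac12]$ | $[\frac12,1]$ | $[1,\infty]$ |
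|---|---|---|---|---|
| $\kappa_{\rm lo}(\gamma)$, for $d\ll\log n$ | $1-\gamma$ | $\frac12+\frac1{16\gamma}$ | $\frac12+\frac1{16\gamma}$ | $\frac12+\frac1{16\gamma}$ |
| $\kappa_{\rm hi}(\gamma)$, for $d\gg\log n$ | $1-\gamma$ | $\frac12+\frac1{16\gamma}$ | $\frac{3-\gamma}4$ | $\frac12$ |

In particular, the rate $n^{-1+o(1)}$ extends to the bridge if and only if $\lambda^2=o(\log n)$.

**Paper structure.** Section 2 discusses earlier work, and Section 3 fixes notation. The results are stated in Section 4. Theorems 1 and 2 are proved in Sections 5 and 6. The appendices contain the statistical arguments and three short lemmas.

## 2 Related work

**Stability of entropic couplings.** Hölder dependence on the marginals was proved by Eckstein and Nutz (2022). For bounded costs, Duan et al. (2026, Theorem 2.2) bound the squared Hellinger distance between couplings by the $L_1$-distance between their marginals. This corresponds to $t=0$ in (4). Chiarini et al. (2024) obtain a bound that is linear in the KL divergence, with a constant polynomial in $\lambda$, when the second target satisfies Talagrand's transport inequality. Theorem 2 shows that a sub-Gaussian condition cannot replace that inequality. Polynomial constants are also available under log-concavity assumptions (Chizat et al., 2024).

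**Statistical guarantees for couplings.** Rigollet and Stromme (2022) obtain the rate $1/n$ for compactly supported marginals, with a constant exponential in the inverse regularization. Gonzalez and Mena (2026) allow one sub-Gaussian marginal if the other has finite support. In our notation, their curvature bound (Proposition 2) contains the factor $e^{-8\lambda^2}$ and depends on the smallest atom. Puchkin et al. (2026) prove a nearly $1/n$ bound on $\mathsf{KL}(\pi^*,\cdot)$ for a two-sample estimator, assuming $bT\gtrsim\log\log n$.

**Lower bounds.** The closest work is by Leung et al. (2026). They consider arbitrary marginals on a cube and regularization below $c/\log n$, and find the minimax squared Hellinger risk for the coupling density up to logarithms. It scales as $n^{-1/2}$. Their proof and ours share a mechanism: a small imbalance between separated clusters forces mass to move from one to the other. Their result for couplings does not cover the transition to the rate $1/n$. To our knowledge, the constant $e^{\lambda^2}$, the exponents in this transition, and their dependence on the dimension are new.

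**Tools.** Section 5 uses a weak Poincaré inequality in the sense of Röckner and Wang (2001), derived by the Cheeger argument of Lawler and Sokal (1988). It also compares variances along an exponential tilt, as Chizat et al. (2024) do. The main new ingredient is the isoperimetric estimate (9). Appendix A is a standard likelihood argument in the style of Wong and Shen (1995).

## 3 Notation

The signs $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only, and $C$ is an absolute constant. We write $\operatorname{osc}f=\sup f-\inf f$ and $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Thus $\mathsf H^2\le2\wedge\mathsf{KL}$. For a random vector, $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$.

A pair $(\mu,\nu)$ of probability measures on $\mathbb R^d$ is *$\lambda$-admissible* if $\mu$ is supported in $\{\|x\|\le\lambda\}$ and $\int e^{u^\top y}\nu(dy)\le e^{\|u\|^2/2}$ for all $u$. In particular, $\nu$ is centered. Such a pair has exactly one coupling whose density with respect to $\mu\otimes\nu$ has the form
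$$\mathsf p(x,y)=\exp\{x^\top y-F(x)-G(y)\} \tag{5}$$
(Nutz, 2021, Theorem 4.2, applied to the integrable cost $\|x-y\|^2/2$). The marginal constraints read
$$F(x)=\log\int e^{x^\top y-G(y)}\nu(dy),\qquad G(y)=\log\int e^{x^\top y-F(x)}\mu(dx). \tag{6}$$
We use (6) to define $F$ and $G$ on all of $\mathbb R^d$.

## 4 Main results

### 4.1 Assumptions

The following are Assumptions 1–5 of Puchkin et al. (2025).

**Assumption 1.** The reference process is (1), with $b>0$ and $\Sigma\succ0$.

**Assumption 2.** On the support of $\rho_0$, we have $\|\Sigma^{-1/2}(x-m)\|\le R$.

**Assumption 3.** The density $\rho_T^*$ is bounded, and $\mathbb E_{Y\sim\rho_T^*}e^{u^\top Y}\le e^{\mathtt v^2\|u\|^2/2}$ for all $u$.

**Assumption 4.** Every $\varphi\in\Phi$ has mean zero under $\mathcal N(m,\Sigma/(2b))$ and satisfies $-L\|\Sigma^{-1/2}(y-m)\|^2-M\le\varphi(y)\le M$, where $L,M\ge0$.

**Assumption 5.** We have $\Phi=\{\varphi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[-1,1]^D$, and for some $\Lambda\ge1$,
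$$|\varphi_\theta(y)-\varphi_{\theta'}(y)|\le\Lambda\big(1+\|\Sigma^{-1/2}(y-m)\|^2\big)\|\theta-\theta'\|_\infty.$$

None of our bounds depends on $\sup\rho_T^*$. The lower bounds and the rates are stated in the *isotropic model*: $m=0$, $\Sigma=I_d$, $b=\mathtt v=1$, $R\ge1$, and $T>0$. There $\lambda=R/\sinh T$.

### 4.2 From the terminal marginal to the bridge

The first result is deterministic. It does not require $\rho_T^*$ to belong to the model.

**Theorem 1.** *Let Assumptions 1–4 hold, and put*
$$\mathcal B=1+3\lambda^2+\frac{(R+\|\Sigma^{-1/2}m\|)^2}{2\sigma_T^2}+2M+L(R^2+d\sigma_T^2).$$
*For every $\varphi\in\Phi$, with $\varepsilon=\mathsf H^2(\rho_T^*,\rho_T^\varphi)$,*
$$\mathsf{KL}(\pi^*,\pi^\varphi)\le\mathsf{KL}(\rho_T^*,\rho_T^\varphi)+C\mathcal B(1+\lambda)^4\min\Big\{\omega_{\rm hi}(\lambda,\varepsilon),\ e^{4\lambda\sqrt d}\,\omega_{\rm lo}(\lambda,\varepsilon)\Big\}.$$

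The choice $t=1$ in (4) gives
$$\mathsf{KL}(\pi^*,\pi^\varphi)\lesssim\mathcal B(1+\lambda)^4e^{\lambda^2}\,\mathsf{KL}(\rho_T^*,\rho_T^\varphi). \tag{7}$$
For fixed parameters, the rates of Puchkin et al. (2025) therefore hold in path space, including the rate $\widetilde O(n^{-2s/(2s+d)})$ of their Corollary 1. The next theorem shows that the large constant is unavoidable.

**Theorem 2.** *Consider the isotropic model with $\lambda\ge1$. Let $\varepsilon\in(0,1]$ and $\tau=(100\lambda^2d)^{-1}$. There are a source $\rho_0$ and a class $\Phi=\{\varphi_0,\varphi_1\}$ with the following properties. Assumptions 2, 4, and 5 hold with $D=1$ and $L,M,\Lambda\le4\tau^{-4}$. Both $\rho_T^{\varphi_0}$ and $\rho_T^{\varphi_1}$ are finite Gaussian mixtures that satisfy Assumption 3. Moreover,*
$$\mathsf{KL}(\rho_T^{\varphi_0},\rho_T^{\varphi_1})\le\varepsilon,\qquad \mathsf H^2(\pi^{\varphi_0},\pi^{\varphi_1})\gtrsim\tau^2\max\Big\{\omega_{\rm lo}(\lambda,\varepsilon),\ e^{-\lambda^4/d}\,\omega_{\rm hi}(\lambda,\varepsilon)\Big\}.$$

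For $\varepsilon\le e^{-4\lambda^2}$, we have $\omega_{\rm lo}=e^{\lambda^2}\varepsilon$. Hence the factor $e^{\lambda^2}$ in (7) cannot be replaced by $e^{c\lambda^2}$ with $c<1$, even on the real line.

The two moduli reflect two ways to separate clusters of a sub-Gaussian law. One can place a cluster of mass $e^{-s^2/2}$ at distance $s$ from the rest. A larger $s$ improves the separation but leaves less mass to perturb, and this trade-off gives $\omega_{\rm lo}$. In high dimension, one can also spread two heavy clusters over orthogonal subspaces. Combining the two devices gives $\omega_{\rm hi}$.

### 4.3 Minimax rates of convergence

The constant in Theorem 1 of Puchkin et al. (2025) depends on $R$ and $T$. Since these will vary with $n$, we need an explicit version of its realizable case.

**Proposition 1.** *In the isotropic model, let Assumptions 2–5 hold. Suppose that $\rho_T^*=\rho_T^{\varphi^*}$ for some $\varphi^*\in\Phi$ and that $\Delta_{\rm opt}\le1/n$. Put $K=1+2M+L(R^2+d)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
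$$\mathsf{KL}(\rho_T^*,\widehat\rho_T)\lesssim\frac{DK\log(en)\,\big(K+\log(\Lambda Rdn/\delta)\big)}n.$$

The exponents tabulated in the introduction are
$$\kappa_{\rm lo}(\gamma)=\max_{t\in[0,1]}\Big\{\frac{1+t}2-\gamma t^2\Big\},\qquad \kappa_{\rm hi}(\gamma)=\max_{t\in\{0\}\cup[1/2,1]}\Big\{\frac{1+t}2-\gamma t^2\Big\},$$
with the value $1/2$ at $\gamma=\infty$.

**Corollary 1.** *In the isotropic model, let $R$, $T$, and $d$ depend on $n$ so that*
$$\lambda\ge1,\qquad \lambda\vee R\vee d\le n^{o(1)},\qquad \lambda^2/\log n\to\gamma\in[0,\infty].$$
*Suppose that either $d/\log n\to0$ and $\kappa=\kappa_{\rm lo}(\gamma)$, or $d/\log n\to\infty$ and $\kappa=\kappa_{\rm hi}(\gamma)$.*

*(a) Under the conditions of Proposition 1 with $D,L,M,\Lambda\le n^{o(1)}$, with probability at least $1-1/n$,*
$$\mathsf{KL}(\rho_T^*,\widehat\rho_T)\le n^{-1+o(1)}\qquad\text{and}\qquad\mathsf{KL}(\pi^*,\widehat\pi)\le n^{-\kappa+o(1)}.$$

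*(b) For each $n$, there are a source, a class $\Phi$, and two targets satisfying the conditions of (a) with the following property. For every estimator $\widetilde\pi$ of the coupling, under at least one of the two targets,*
$$\mathbb P\big(\mathsf{KL}(\pi^*,\widetilde\pi)\ge n^{-\kappa-o(1)}\big)\ge3/8.$$

The estimator in (b) may know the source and both targets, and it need not have the form (2). For example, at a fixed horizon with $R^2\gg\log n$, the optimal path-space rate is $n^{-1/2+o(1)}$.

For $\gamma\le1/2$ or $\gamma=\infty$, the two exponents coincide and the proof needs no condition on $d/\log n$. If $d\asymp\log n$ and $1/2<\gamma<\infty$, we only show that the exponent lies between $\kappa_{\rm hi}$ and $\kappa_{\rm lo}$. We have not optimized the polynomial factors. Finally, our lower bounds use a source with two clusters, as may occur in data translation. They make no claim about a particular source, such as a truncated Gaussian.

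## 5 Proof of Theorem 1

We study the Markov chain that moves from $x$ to $y$ and back according to $\pi^*$. Steps 2–4 show that it has no narrow bottleneck. Step 5 turns this into a comparison of divergences.

**Step 1: change of variables.** Put $\tilde x=\mathtt v e^{-bT}\sigma_T^{-2}\Sigma^{-1}(x-m)$ and $\tilde y=y/\mathtt v$. Let $\mu,\nu,\nu'$ be the images of $\rho_0,\rho_T^*,\rho_T^\varphi$. Since $e^{-bT}\sigma_T^{-2}=b/\sinh(bT)$, the pair $(\mu,\nu)$ is $\lambda$-admissible. The only term of $\log\mathsf q_T(y\,|\,x)$ that involves both variables is $\tilde x^\top\tilde y$. Hence $\pi^*$ becomes the coupling (5).

Let $\pi_y^*$ and $\pi_y^\varphi$ be the conditional laws of the initial point given the terminal one. By (2) and (5), $\pi_y^\varphi\propto e^a\pi_y^*$ for every $y$, where
$$a=F(\tilde x)-\frac{\|\Sigma^{-1/2}m_T(x)\|^2}{2\sigma_T^2}-\log\mathcal T_T[e^\varphi](x).$$
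On the support of $\rho_0$, Assumption 4 and Jensen's inequality give
$$-M-L(R^2+d\sigma_T^2)\le\log\mathcal T_T[e^\varphi]\le M.$$
Let $B$ be the oscillation of $a$ on this support. The last display and Lemma C.1 show that $1+B\le\mathcal B$. From now on we drop the tildes.

**Step 2: a pointwise bound on the transition kernel.** Define
$$k(x,x')=\int\mathsf p(x,y)\mathsf p(x',y)\,\nu(dy).$$
This kernel is symmetric, and $\int k(x,x')\mu(dx')=1$. Its Dirichlet form is
$$\mathcal E(f)=\frac12\iint\big(f(x)-f(x')\big)^2k(x,x')\,\mu(dx)\mu(dx')=\int\operatorname{Var}_{\pi_y^*}(f)\,\nu(dy).$$
Put $g(x)=\int y\,\mathsf p(x,y)\nu(dy)$ and $I(x)=\int\mathsf p(x,y)\log\mathsf p(x,y)\,\nu(dy)$. The Donsker–Varadhan inequality with the test function $y\mapsto g(x)^\top y$ gives $I(x)\ge\|g(x)\|^2/2$. By Jensen's inequality,
$$\log k(x,x')\ge\int\mathsf p(x,y)\log\mathsf p(x',y)\,\nu(dy)=I(x)+(x'-x)^\top g(x)+F(x)-F(x').$$
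Add the same inequality with $x$ and $x'$ exchanged. The potential $F$ cancels, and we obtain
$$-\log k(x,x')\le\frac12(x-x')^\top\big(g(x)-g(x')\big)-\frac{\|g(x)\|^2+\|g(x')\|^2}4. \tag{8}$$

**Step 3: averaging across a cut.** Let $A$ be a set with $\mu(A)=\beta\in(0,1/2]$. Let $X\sim\mu(\cdot\,|A)$ and $X'\sim\mu(\cdot\,|A^c)$ be independent. Put $\chi_t=0$ for $t\ge1/2$ and $\chi_t=4\lambda\sqrt d$ for $t<1/2$. We claim that, for every $t\in(0,1]$,
$$-\mathbb E\log k(X,X')\le\Gamma_t(\beta):=t\lambda^2+\frac{1-t}{2t}\log\frac1\beta+\chi_t+3. \tag{9}$$

*Case $t\ge1/2$.* Let $\bar x,\bar x',\bar g,\bar g'$ be the means of $X,X',g(X),g(X')$. Put $u=\|\bar x-\bar x'\|/2\le\lambda$ and $w=\|\bar g-\bar g'\|$. We have
$$\mathbb E(X-\bar x)^\top(g(X)-\bar g)\le\tfrac12\operatorname{Var}X+\tfrac12\operatorname{Var}g(X),$$
and the same holds for $X'$. Also,
$$\operatorname{Var}X+\operatorname{Var}X'\le2\lambda^2-\|\bar x\|^2-\|\bar x'\|^2\le2\lambda^2-2u^2.$$
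Take expectations in (8). The variances of $g(X)$ and $g(X')$ cancel, so
$$-\mathbb E\log k(X,X')\le\frac{\lambda^2-u^2}2+uw-\frac{\|\bar g\|^2}4\le t\lambda^2+\frac{w^2}{4t}-\frac{\|\bar g\|^2}4.$$
The second inequality uses $uw\le tu^2+w^2/(4t)$, $u\le\lambda$, and $t\ge1/2$.

Since $\nu$ is centered, $\beta\bar g+(1-\beta)\bar g'=0$. Thus $w^2=(1-\beta)^{-2}\|\bar g\|^2\le(1+6\beta)\|\bar g\|^2$. Lemma C.2 gives $\|\bar g\|^2\le2\log(1/\beta)$. The bound is therefore at most
$$t\lambda^2+\frac{1-t}{2t}\log\frac1\beta+\frac{3\beta}t\log\frac1\beta,$$
and the last term does not exceed $6/e<3$.

*Case $t<1/2$.* Put $w=\mathbb E\|g(X)\|$ and $w_0=w\wedge\sqrt{2\log(1/\beta)}$. By Lemma C.2, $w\le w_0+\sqrt d$ and $\mathbb E\|g(X')\|\le3\sqrt d$. Since $\|X-X'\|\le2\lambda$, inequality (8) gives
$$-\mathbb E\log k(X,X')\le\lambda w-\frac{w^2}4+3\lambda\sqrt d\le\lambda w_0-\frac{w_0^2}4+4\lambda\sqrt d.$$
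Now (9) follows from $\lambda w_0\le t\lambda^2+w_0^2/(4t)$.

**Step 4: a weak Poincaré inequality.** We show that, for all $t\in(0,1]$ and $\alpha>0$,
$$\operatorname{Var}_\mu(a)\le4\alpha B^2+P\,\mathcal E(a),\qquad P=C(1+\lambda)^4e^{t\lambda^2+\chi_t}\alpha^{-(1-t)/(2t)}. \tag{10}$$
This is trivial for $\alpha>1/2$, so let $\alpha\le1/2$. Cheeger's argument applied directly to $k$ would double the exponent. We apply it instead to the symmetric set
$$S=\{(x,x'):k(x,x')>e^{-\Gamma}\},\qquad \Gamma=3+\min\{\Gamma_t(\alpha),\Gamma_1(\alpha)\}\le\lambda^2+6.$$

Let $\alpha\le\mu(A)\le1/2$, and take $X,X'$ as in Step 3. By (9), $-\mathbb E\log k\le\Gamma-3$. Moreover, $\mathbb E(\log k)_+\le\mathbb Ek\le1/\mu(A^c)\le2$. Hence $\mathbb E(\log k)_-\le\Gamma-1$, and Markov's inequality gives $\mathbb P((X,X')\in S)\ge1/\Gamma$. Therefore
$$\mu^{\otimes2}\big(S\cap(A\times A^c)\big)\ge\frac{\mu(A)}{2\Gamma}.$$

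Let $0\le f\le B$ and $\mu(f>0)\le1/2$. Apply the last bound to the level sets $\{f^2>z\}$ of mass at least $\alpha$, and integrate over $z\in(0,B^2)$. With norms taken in $L_2(\mu)$, this gives the first inequality in
$$\frac{\|f\|^2-\alpha B^2}\Gamma\le\iint_S|f^2(x)-f^2(x')|\,d\mu^{\otimes2}\le2\|f\|\sqrt{2e^\Gamma\mathcal E(f)}.$$
The second follows from the Cauchy–Schwarz inequality and $\mathbf 1_S\le e^\Gamma k$. Consequently,
$$\|f\|^2\le2\alpha B^2+8\Gamma^2e^\Gamma\mathcal E(f).$$
Apply this to the positive and negative parts of $a$ minus its median. Their Dirichlet forms add up to at most $\mathcal E(a)$, which proves (10).

**Step 5: comparison of divergences.** The symmetrized KL divergence between $\pi_y^*$ and $\pi_y^\varphi$ equals $\pi_y^\varphi(a)-\pi_y^*(a)$. By the chain rule,
$$\mathsf{KL}(\pi^*,\pi^\varphi)\le\mathsf{KL}(\nu,\nu')+J,\qquad J=\int\big(\pi_y^\varphi(a)-\pi_y^*(a)\big)\,\nu(dy).$$
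For $z\in[0,1]$, let $\pi_{y,z}\propto e^{za}\pi_y^*$. Its density with respect to $\pi_y^*$ is at least $e^{-zB}$. Thus
$$\pi_y^\varphi(a)-\pi_y^*(a)=\int_0^1\operatorname{Var}_{\pi_{y,z}}(a)\,dz\ge\operatorname{Var}_{\pi_y^*}(a)\int_0^1e^{-zB}dz\ge\frac{\operatorname{Var}_{\pi_y^*}(a)}{1+B}.$$
Integration over $y$ gives $\mathcal E(a)\le(1+B)J$.

Next, put $h(y)=\pi_y^\varphi(a)-\mu(a)$, so that $|h|\le B$. Both couplings have first marginal $\mu$. Hence
$$\int h\,d\nu=J,\qquad\int h\,d\nu'=0,\qquad\int h^2d\nu'\le\operatorname{Var}_\mu(a).$$
Lemma C.3 yields
$$J\le2\sqrt{\varepsilon\operatorname{Var}_\mu(a)}+B\varepsilon. \tag{11}$$

**Step 6: final bound.** We may assume $\varepsilon>0$. Since $\operatorname{Var}_\mu(a)\le B^2$ and $\varepsilon\le2$, inequality (11) gives $J\lesssim B\sqrt\varepsilon$. This settles $t=0$.

For $t>0$, insert (10) and $\mathcal E(a)\le(1+B)J$ into (11). Solving for $J$ gives
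$$J\le8B\sqrt{\alpha\varepsilon}+4P(1+B)\varepsilon+2B\varepsilon.$$
With $\alpha=e^{2t^2\lambda^2}\varepsilon^t$, we obtain
$$J\lesssim(1+B)(1+\lambda)^4e^{\chi_t}\,e^{t^2\lambda^2}\varepsilon^{(1+t)/2}.$$
It remains to minimize over $t$. $\square$

## 6 Proof of Theorem 2

We work in the variables of Section 5, so the source below is the law of $\lambda X_0/R$ with $X_0\sim\rho_0$.

**Step 1: construction.** The parameters $u\in[1,\lambda]$ and $s\in[1,2\lambda]$ will be chosen in Step 5. Put
$$r=\sqrt{\lambda^2-u^2},\qquad N=\lfloor(d-1)/2\rfloor,\qquad c=1-\tau,$$
$$p_0=p=\tfrac18e^{-s^2/2},\qquad \Delta=\tau\sqrt{p\varepsilon},\qquad p_1=p+\Delta.$$
Our choices will satisfy $\Delta\le p$, so $p_1\le e^{-s^2/2}/4$.

For $j\in\{0,1\}$, take the following independent variables:

- $\zeta\sim\mathrm{Ber}(p)$ and $\xi\sim\mathrm{Ber}(p_j)$;
- $\eta$ and $\eta'$, uniform on $\{-1,1\}^N$;
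- $V$, uniform in the unit ball of $\mathbb R^d$, and $Z\sim\mathcal N(0,I_d)$.

Define
$$X^\circ=c\Big(u(2\zeta-1),\ \frac{r\zeta\eta'}{\sqrt N},\ \frac{r(1-\zeta)\eta'}{\sqrt N}\Big),\qquad X=X^\circ+\tau V,$$
$$Y^\circ=c\big(s(\xi-p_j),\ \xi\eta,\ (1-\xi)\eta\big),\qquad Y=Y^\circ+\tau Z.$$
For even $d$, append a zero coordinate to $X^\circ$ and $Y^\circ$. For $d\le2$, the blocks of length $N$ are absent, and we use only $u=\lambda$.

Let $\mu$ and $\nu_j$ be the laws of $X$ and $Y$. The measure $\mu$ has a density, and $\|X\|\le c\lambda+\tau\le\lambda$. Each $\nu_j$ is a finite Gaussian mixture.

The Kearns–Saul inequality (Kearns and Saul, 1998; see Berend and Kontorovich, 2013, for a proof) states that, for $\xi\sim\mathrm{Ber}(q)$ with $0<q<1/2$ and all real $z$,
$$\mathbb Ee^{z(\xi-q)}\le\exp\Big\{\frac{(1-2q)z^2}{4\log((1-q)/q)}\Big\}.$$
For $q\le1/4$, the exponent is at most $z^2/(4\log(1/q))$, because $-\log(1-q)\le2q\log(1/q)$. Hence $s(\xi-p_j)$ has variance proxy $1$. Given $\xi$, so does the vector $(\xi\eta,(1-\xi)\eta)$. Since $c^2+\tau^2\le1$, both pairs $(\mu,\nu_j)$ are $\lambda$-admissible. This verifies Assumptions 2 and 3.

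Comparing the joint laws of $(\xi,\eta,Y)$ and using $ps^2<1/10$, we get
$$\mathsf{KL}(\nu_0,\nu_1)\le\frac{\Delta^2}{p_1(1-p_1)}+\frac{s^2\Delta^2}{2\tau^2}\le\frac{\Delta^2}{p\tau^2}=\varepsilon.$$

**Step 2: the log-potentials.** Let $\pi_j$ be the coupling (5) of $(\mu,\nu_j)$, with potentials $F_j,G_j$. Comparing conditional laws given $x$, we see that $\pi_j=\pi^{\varphi_j}$ for
$$\varphi_j(y)=\log\frac{d\nu_j}{dy}(y)-G_j(y)+\frac{\|y\|^2}{2\sigma_T^2}+\text{const}.$$
Choose the constant so that $\varphi_j$ has mean zero under $\mathcal N(0,I_d/2)$.

We have $\sigma_T^{-2}=1+\coth T\le2+\lambda$. Write $\varphi_j(y)=-\vartheta\|y\|^2+\psi_j(y)$, where
$$\vartheta=\tfrac12(\tau^{-2}-\sigma_T^{-2})\in[\tau^{-2}/4,\ \tau^{-2}/2].$$
Up to a constant,
$$\psi_j(y)=\log\mathbb E\exp\Big\{\frac{2y^\top Y^\circ-\|Y^\circ\|^2}{2\tau^2}\Big\}-G_j(y).$$
Since $\|Y^\circ\|\le2\lambda+\sqrt d$, Lemma C.1 shows that $\psi_j$ is Lipschitz with constant $(2\lambda+\sqrt d)\tau^{-2}+\lambda\le\tau^{-3}$. The normalization then gives $|\psi_j(0)|\le\vartheta d/2+\tau^{-3}\sqrt d\le\tau^{-4}$. By Young's inequality,
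$$-\tau^{-2}\|y\|^2-2\tau^{-4}\le\varphi_j(y)\le2\tau^{-4}.$$
Thus Assumption 4 holds. Assumption 5 holds with $\Theta=\{0,1\}$ and $\Lambda=4\tau^{-4}$.

**Step 3: the mass exchanged between the clusters.** Take $j=0$, and let $\mathsf p$ be the density (5) of $\pi_0$. Reweight the joint law of the six variables of Step 1 by $\mathsf p(X,Y)$. Under the new law, $(X,Y)\sim\pi_0$, and both $\zeta$ and $\xi$ are still $\mathrm{Ber}(p)$. Let $P_{il}$ be the new probability of $\{\zeta=i,\xi=l\}$. Then $P_{01}=P_{10}$ and $P_{00}P_{11}\le p$.

By Lemma C.1,
$$|\log\mathsf p(X,Y)-\log\mathsf p(X^\circ,Y^\circ)|\le2\lambda\tau\|Z\|+\tau(7\lambda+\sqrt d)\le\|Z\|/\sqrt d+1.$$
Under the original law, $Z$ is independent of the other variables and $\mathbb Ee^{\pm\|Z\|/\sqrt d}\asymp1$. With expectations under that law, we therefore have
$$P_{il}\asymp\mathbb E\big[\mathsf p(X^\circ,Y^\circ)\,\mathbf 1\{\zeta=i,\xi=l\}\big].$$

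Both $\mu$ and $\nu_0$ are invariant under sign changes of the coordinates $2,\dots,d$. By uniqueness of the coupling, each sign change alters $F_0$ and $G_0$ only by constants. These constants vanish because the change is an involution. Hence $F_0(X^\circ)$ depends only on $\zeta$, and $G_0(Y^\circ)$ depends only on $\xi$. They cancel in the cross ratio $P_{01}P_{10}/(P_{00}P_{11})$, as do the probabilities of the labels. The remaining factors are
$$\mathbb E\big[e^{(X^\circ)^\top Y^\circ}\,\big|\,\zeta=i,\xi=l\big]=e^{c^2us(2i-1)(l-p)}\big[\cosh(c^2r/\sqrt N)\big]^{N\mathbf 1\{i=l\}},$$
where the last factor is omitted if $N=0$. It follows that
$$\frac{P_{01}P_{10}}{P_{00}P_{11}}\asymp e^{-2c^2us}\big[\cosh(c^2r/\sqrt N)\big]^{-2N}.$$
We have $\log\cosh z\ge z^2/2-z^4/12$, and $N\ge d/4$ for $d\ge3$. Also, $(1-c^4)(2us+r^2)\le20\tau\lambda^2\le1$. We conclude that
$$P_{01}=P_{10}\lesssim Q:=\sqrt p\,\exp\Big\{-us-\frac{r^2}2+\frac{r^4}d\Big\}. \tag{12}$$

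**Step 4: a statistic that separates the couplings.** Let
$$h(x,y)=\mathbf 1\{y_1>1/3\}-\mathbf 1\{x_1>0\},\qquad \iota=e^{-1/(18\tau^2)}.$$
We have $\mathbf 1\{X_1>0\}=\zeta$. Moreover, $Y_1^\circ\le0$ when $\xi=0$, and $Y_1^\circ\ge2/3$ when $\xi=1$. So $\mathbf 1\{Y_1>1/3\}\ne\xi$ with probability at most $\iota$. The reweighting in Step 3 preserves the law of $(\xi,Y)$, and $\iota\le e^{-5\lambda^2}\le Q$. Thus (12) gives
$$\int h^2d\pi_0\le2P_{01}+\iota\lesssim Q.$$

The couplings have the same first marginal, so $\int h\,d(\pi_1-\pi_0)=f(p_1)-f(p_0)$, where
$$f(z)=z\,\mathbb P\big(cs(1-z)+\tau Z_1>\tfrac13\big)+(1-z)\,\mathbb P\big(-csz+\tau Z_1>\tfrac13\big).$$
For $z\in[0,1/4]$, both Gaussian means are at distance at least $1/3$ from the threshold. Hence $f'(z)\ge1-2\iota-s\iota/\tau\ge1/2$, and $f(p_1)-f(p_0)\ge\Delta/2$.

Lemma C.3 now yields $\Delta\lesssim\mathsf H(\pi_0,\pi_1)\sqrt Q+\mathsf H^2(\pi_0,\pi_1)$. Therefore $\mathsf H^2(\pi_0,\pi_1)\gtrsim\Delta\wedge(\Delta^2/Q)$. With $\ell=\log(1/\varepsilon)$, this implies
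$$\mathsf H^2(\pi_0,\pi_1)\gtrsim\tau^2e^{-\ell/2-s^2/4}\min\Big\{1,\ \exp\Big(us+\frac{\lambda^2-u^2-\ell}2-\frac{r^4}d\Big)\Big\}. \tag{13}$$

**Step 5: choice of parameters.** We take $u=u_0\vee1$ and $s=s_0\vee1$, where $u_0\in[0,\lambda]$, $s_0\in[0,2\lambda]$, and $s_0^2\le\ell$. The last condition gives $p\ge e^{-1/2}\sqrt\varepsilon/8\ge\tau^2\varepsilon$, so $\Delta\le p$, as required. Since $us\ge u_0s_0$, $u^2\le u_0^2+1$, and $s^2\le s_0^2+1$, we may replace $(u,s)$ by $(u_0,s_0)$ in (13), keeping the term $r^4/d$.

First take $u_0=\lambda$ and $s_0=(2\lambda)\wedge(\ell/(2\lambda))$, so that $r=0$. The right-hand side of (13) becomes
$$\tau^2e^{-\ell/2-\ell^2/(16\lambda^2)}\quad\text{if }\ell\le4\lambda^2,\qquad\tau^2e^{\lambda^2-\ell}\quad\text{if }\ell\ge4\lambda^2.$$
This equals $\tau^2\omega_{\rm lo}(\lambda,\varepsilon)$, because the first minimum in (4) is attained at $t^*=1\wedge(\ell/(4\lambda^2))$.

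If $\ell\ge2\lambda^2$, then $t^*\ge1/2$ and $\omega_{\rm hi}=\omega_{\rm lo}$, so we are done. Otherwise, $t^*$ is within $1/4$ of $\{0,1/2\}$, which gives $\omega_{\rm hi}\le e^{\lambda^2/16}\omega_{\rm lo}$. This settles the case $d\le2$.

Finally, let $d\ge3$ and $\ell<2\lambda^2$. Take $u_0=s_0=\sqrt{(\ell-\lambda^2)_+}$. Then $u_0s_0+(\lambda^2-u_0^2-\ell)/2\ge0$, and (13) gives
$$\mathsf H^2(\pi_0,\pi_1)\gtrsim\tau^2e^{-\lambda^4/d}e^{-\ell/2-(\ell-\lambda^2)_+/4}=\tau^2e^{-\lambda^4/d}\,\omega_{\rm hi}(\lambda,\varepsilon).$$
The better of the two choices proves the theorem. $\square$

## Appendix A. Proof of Proposition 1

**Step 1: log-density ratios.** Write $\rho_\theta=\rho_T^{\varphi_\theta}$. As in Section 5, $e^{M-K}\le\mathcal T_T[e^\varphi]\le e^M$ on the support of $\rho_0$ for every $\varphi\in\Phi$. On that set, for $\varphi,\psi\in\Phi$,
$$\big|\log\mathcal T_T[e^\varphi]-\log\mathcal T_T[e^\psi]\big|\le K\wedge\big(e^K\mathcal T_T[|\varphi-\psi|]\big).$$
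By (2) and Assumptions 4 and 5,
$$\Big|\log\frac{\rho_\theta(y)}{\rho_{\theta'}(y)}\Big|\le\big(2K+L\|y\|^2\big)\wedge\big(U(y)\|\theta-\theta'\|_\infty\big), \tag{14}$$
where $U(y)=\Lambda\big(1+\|y\|^2+e^K(1+R^2+d)\big)$. Since $\mathbb E\|Y_1\|^2\le d$, we have $\mathbb EU(Y_1)\le\bar U:=2\Lambda e^K(1+R^2+d)$.

**Step 2: a Hellinger bound.** Take a $\delta/(n\bar U)$-net of $\Theta$ with $\mathcal N\le(3n\bar U/\delta)^D$ points. For each $\theta$,
$$\mathbb E\exp\{-n\widehat{\mathsf{KL}}(\varphi_\theta)/2\}=\big(1-\mathsf H^2(\rho_T^*,\rho_\theta)/2\big)^n\le\exp\{-n\mathsf H^2(\rho_T^*,\rho_\theta)/2\}.$$
By Markov's inequality and the union bound, with probability at least $1-\delta$, we have $n^{-1}\sum_iU(Y_i)\le2\bar U/\delta$ and
$$\mathsf H^2(\rho_T^*,\rho_\theta)\le\widehat{\mathsf{KL}}(\varphi_\theta)+\frac2n\log\frac{2\mathcal N}\delta$$
for all net points $\theta$. Let $\theta$ be the net point nearest to the parameter of $\widehat\varphi$. Realizability gives $\widehat{\mathsf{KL}}(\widehat\varphi)\le1/n$, so $\widehat{\mathsf{KL}}(\varphi_\theta)\le3/n$ by (14). Therefore
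$$\mathsf H^2(\rho_T^*,\rho_\theta)\lesssim\frac{D\big(K+\log(\Lambda Rdn/\delta)\big)}n.$$
Inequality (14) also gives $\mathsf{KL}(\rho_T^*,\widehat\rho_T)\le\mathsf{KL}(\rho_T^*,\rho_\theta)+1/n$.

**Step 3: from Hellinger distance to KL divergence.** Fix $\theta$, let $Y\sim\rho_T^*$, and put $z=\log(\rho_T^*(Y)/\rho_\theta(Y))$. Then
$$\mathsf{KL}(\rho_T^*,\rho_\theta)=\mathbb E(e^{-z}-1+z),\qquad\mathsf H^2(\rho_T^*,\rho_\theta)=\mathbb E(1-e^{-z/2})^2.$$
The ratio of the two integrands extends continuously to $z=0$, tends to $1$ at $-\infty$, and is asymptotic to $z$ at $+\infty$. It is thus at most $C(1+z_+)$.

Put $z_0=2K+8L(d+\log n)\lesssim K\log(en)$. If $z>z_0$, then (14) forces $\|Y\|^2>8(d+\log n)$, and
$$e^{-z}-1+z\le z\lesssim Ke^{\|Y\|^2/8}\le Kn^{-1}e^{\|Y\|^2/4-d}.$$
Lemma C.2 gives $\mathbb Ee^{\|Y\|^2/4}\le2^{d/2}$. Hence
$$\mathsf{KL}(\rho_T^*,\rho_\theta)\lesssim K\log(en)\,\mathsf H^2(\rho_T^*,\rho_\theta)+K/n.$$
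Combine this with Step 2. $\square$

## Appendix B. Proof of Corollary 1

Both moduli increase in $\varepsilon$ and satisfy $\omega(\lambda,z\varepsilon)\le z\,\omega(\lambda,\varepsilon)$ for $z\ge1$. By (4),
$$\omega_{\rm lo}(\lambda,1/n)=n^{-\kappa_{\rm lo}(\gamma)+o(1)},\qquad\omega_{\rm hi}(\lambda,1/n)=n^{-\kappa_{\rm hi}(\gamma)+o(1)}.$$
Suppose that $\gamma<\infty$. If $d/\log n\to0$, then $e^{4\lambda\sqrt d}=n^{o(1)}$. If $d/\log n\to\infty$, then $e^{\lambda^4/d}=n^{o(1)}$. When $\gamma=\infty$, the two exponents agree and neither factor is needed. Thus, at $\varepsilon=1/n$, the minimum in Theorem 1 is at most $n^{-\kappa+o(1)}$, and the maximum in Theorem 2 is at least $n^{-\kappa-o(1)}$.

(a) Proposition 1 with $\delta=1/n$ gives $\mathsf H^2(\rho_T^*,\widehat\rho_T)\le\mathsf{KL}(\rho_T^*,\widehat\rho_T)\le n^{-1+o(1)}$. Since $\sigma_T^{-2}\le2+\lambda$, we have $\mathcal B\le n^{o(1)}$. Apply Theorem 1.

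(b) Use Theorem 2 with $\varepsilon=1/(8n)$, and note that $\tau^{-1}\le n^{o(1)}$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/4$. The open Hellinger balls of radius $\mathsf H(\pi^{\varphi_0},\pi^{\varphi_1})/2$ around the two couplings are disjoint. Hence, under at least one target, $\widetilde\pi$ lies outside the correct ball with probability at least $3/8$. On this event,
$$\mathsf{KL}(\pi^*,\widetilde\pi)\ge\tfrac14\mathsf H^2(\pi^{\varphi_0},\pi^{\varphi_1})\ge n^{-\kappa-o(1)}.\qquad\square$$

## Appendix C. Auxiliary results

**Lemma C.1.** *For a $\lambda$-admissible pair, $G$ is $\lambda$-Lipschitz. On the ball $\{\|x\|\le\lambda\}$, we have $\operatorname{osc}F\le5\lambda^2/2$ and $\|\nabla F\|\le5\lambda$.*

*Proof.* The second integral in (6) is finite for some $y$, so $e^{-F}\mu$ is a finite measure on the ball. Its log-Laplace transform $G$ is convex, and $\|\nabla G\|\le\lambda$. Inserting $G(y)\ge G(0)+\nabla G(0)^\top y$ into (6) gives
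$$F(x)\le-G(0)+(\|x\|+\lambda)^2/2.$$
Since $\nu$ is centered, two applications of Jensen's inequality give
$$F(x)\ge-\int G\,d\nu\ge-\log\iint e^{z^\top y-F(z)}\mu(dz)\nu(dy)\ge-G(0)-\lambda^2/2.$$
So $F$ oscillates by at most $5\lambda^2/2$ on the ball of radius $\lambda$, and by at most $5\lambda^2$ on the ball of radius $2\lambda$. As $F$ is smooth and convex, the second bound gives $\lambda\|\nabla F(x)\|\le5\lambda^2$ for $\|x\|\le\lambda$. $\square$

**Lemma C.2.** *Suppose that $\mathbb Ee^{u^\top Y}\le e^{\|u\|^2/2}$ for all $u\in\mathbb R^d$. Then $\mathbb Ee^{z\|Y\|^2/2}\le(1-z)^{-d/2}$ for $z\in(0,1)$. Moreover, for every event $E$ of probability $\beta>0$,*
$$\big\|\mathbb E[Y\,|\,E]\big\|^2\le2\log\frac1\beta,\qquad\mathbb E\big[\|Y\|\,\big|\,E\big]\le\sqrt{2\log(1/\beta)}+\sqrt d.$$

*Proof.* For an independent $Z\sim\mathcal N(0,I_d)$,
$$\mathbb Ee^{z\|Y\|^2/2}=\mathbb Ee^{\sqrt z\,Z^\top Y}\le\mathbb Ee^{z\|Z\|^2/2}=(1-z)^{-d/2}.$$
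Jensen's inequality gives $\mathbb E[f(Y)\,|\,E]\le\log(1/\beta)+\log\mathbb Ee^{f(Y)}$. The choice $f(y)=y^\top\mathbb E[Y\,|\,E]$ proves the first conditional bound. The choice $f(y)=z\|y\|^2/2$, together with $-\log(1-z)\le z/(1-z)$, gives
$$\mathbb E\big[\|Y\|^2\,\big|\,E\big]\le\frac{2\log(1/\beta)}z+\frac d{1-z}.$$
The infimum over $z$ is $\big(\sqrt{2\log(1/\beta)}+\sqrt d\big)^2$. $\square$

**Lemma C.3.** *For probability measures $P,Q$ and a function $h$ with $|h|\le B$,*
$$\Big|\int h\,d(P-Q)\Big|\le2\,\mathsf H(P,Q)\,\|h\|_{L_2(Q)}+B\,\mathsf H^2(P,Q).$$

*Proof.* For densities $p$ and $q$, write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Apply the Cauchy–Schwarz inequality to the first term and $|h|\le B$ to the second. $\square$
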